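# Necessary and sufficient conditions for uniform convergence of the monotonized histogram, with application to renewal processes

Claude

*Autonomous unpublished manuscript*

## Abstract.

Let $G$ be a lifetime distribution function with $G(0)=0$ and finite mean $\mu$, and let $X_1,X_2,\ldots$ be independent residual lives, with density $f=(1-G)/\mu$. Watelet (1984) estimated $G$ by $\tilde G_n=1-\tilde f_n/\tilde f_n(0)$, where $\tilde f_n$ is a monotonized histogram. For $G$ continuous except perhaps at the end of its support, he gave sufficient conditions for strong uniform consistency. He also showed that $\tilde G_n$ inherits the uniform rates of the ordinary histogram.

We give conditions which are necessary as well as sufficient. They apply to every $G$ with $G(0)=0$ and finite mean, to every sequence of nonrandom partitions, and to every positive nondecreasing $\chi$ with $\chi(2n)\le 2\chi(n)$ and $\chi(n)=o(\sqrt{n/\log\log n})$. We show that
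$$\chi(n)\sup_x|\tilde G_n(x)-G(x)|\to0\quad\text{a.s.}$$
if and only if a bias condition holds and certain explicit series converge. The proof rests on upper and lower bounds, for finite samples and with absolute constants, on the tail of $\sup_x|\tilde f_n(x)-f(x)|$. As one application, for Weibull or gamma lifetimes of shape $\beta<1$, the best almost sure rate which nonrandom partitions can give is $(\log\log n/n)^{\beta/(2\beta+1)}$.

## 1. Introduction.

### 1.1. Introductory example.

A utility has operated $n$ pumps for many years. The seal of a pump is changed when it leaks, and some seals are also withdrawn at fixed ages, so that the law of their service life has atoms. No records have been kept. An engineer now chooses a calendar of inspections, and counts at each inspection how many of the seals present on the first day have been changed.

If inspections are too rare, the counts cannot resolve the law of the service life. If they are too frequent near the first day, or near an age of withdrawal, the natural monotone estimator becomes unstable. We determine which calendars give a prescribed rate of uniform convergence.

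### 1.2. Mathematical model.

Throughout, $G$ is a distribution function with $G(0)=0$ and mean $\mu<\infty$. In a stationary renewal process with lifetime law $G$, the residual life has the density
$$f(x)=\frac{1-G(x)}{\mu},\qquad x\ge0 .$$
Every bounded, nonincreasing, right-continuous density on $[0,\infty)$ has this form, with $\mu=1/f(0)$. Let $X_1,X_2,\ldots$ be independent, with density $f$ and distribution function $F$, and let $F_n$ be the empirical distribution function of the first $n$.

A *grid* is a nonrandom, closed, unbounded set $T\subset[0,\infty)$ containing $0$. Its *gaps* are the components $(u,v)$ of $[0,\infty)\setminus T$. Given grids $T_1,T_2,\ldots$, let $\tilde F_n$ be the least concave function on $[0,\infty)$ which majorizes $F_n$ on $T_n$. Let $\tilde f_n$ be its right derivative, and put
$$\tilde G_n=1-\tilde f_n/\tilde f_n(0).$$

When $T_n$ is the set of points of a partition, $\tilde f_n$ is almost surely the monotonized histogram of Watelet (1984, section 3.16), whose use in this problem goes back to Cox (1969). When $T_n=[0,\infty)$, it is the Grenander estimator. The grid $\{0\}\cup[h_n,\infty)$ gives a Grenander estimator corrected at the origin.

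### 1.3. The problem.

Write $\|\cdot\|$ for the supremum norm on $[0,\infty)$. A *rate* is a positive sequence $\chi$ such that $\chi(n)=o(\sqrt{n/\log\log n})$ and, for large $n$,
$$\chi(n)\le\chi(n+1),\qquad \chi(2n)\le2\chi(n).$$
We want to decide, from $G$, $(T_n)$ and $\chi$, whether $\chi(n)\|\tilde G_n-G\|\to0$ a.s. The case $\chi\equiv1$ is strong uniform consistency. The reason for the growth restriction is given in proposition 5.4.

### 1.4. Method of solution.

Fix an accuracy $\eta>0$. We measure three sources of error.

The first is the bias
$$b(T)=\sup\{f(u)-f(v^-):\ (u,v)\text{ is a gap of }T\},$$
with $b(T)=0$ if there is no gap.

The second is a fall of $f$ over a short distance. For integers $k\ge1$, put
$$\ell_k(T,\eta)=\inf\{s-r:\ r,s\in T,\ \ f(s)\le k\eta,\ \ (k+1)\eta<f(r)\le(k+4)\eta\},$$
where $\inf\emptyset=\infty$. Only finitely many of these numbers are finite.

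The third is an excess of observations just after the origin or a large jump. Define the finite set
$$\mathcal A(\eta)=\{0\}\cup\{a>0:\ f(a^-)-f(a)>2\eta\},$$
and, for $m\ge0$ and $d>0$, put
$$\phi(m,d)=\Big(\frac{m}{m+d^*}\Big)^{d^*},\qquad d^*=\max(d,1).$$

A *block* is a nonempty set $B$ of positive integers contained in $[N,2N)$, where $N=\min B$. For a block, let
$$T_B=\bigcup_{n\in B}T_n,\qquad b(B)=\max_{n\in B}b(T_n),\qquad \ell_k=\min_{n\in B}\ell_k(T_n,\eta),$$
$$\rho(a)=\sup\big\{\phi\big(N(F(s)-F(a)),\,N\eta(s-a)\big):\ s\in T_B,\ s>a\big\}.$$
The quantity which governs the random error is $S(B,\eta)=S_1+S_2$, where
$$S_1=\sum_{k\ge1}\exp(-N\eta\ell_k/k),\qquad S_2=\sum_{a\in\mathcal A(\eta)}\rho(a).$$

Let $B_j=\{2^j,\ldots,2^{j+1}-1\}$. A positive sequence $(\eta_j)$ is *admissible* if
$$b(B_j)\le\eta_j\ \text{ for all large } j\qquad\text{and}\qquad\sum_jS(B_j,\eta_j)<\infty .$$

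### 1.5. Summary and results.

Our main result is theorem 5.3. For every $G$ as in 1.2, all grids and every rate $\chi$,
$$\chi(n)\|\tilde G_n-G\|\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad\big(\varepsilon/\chi(2^j)\big)_j\text{ is admissible for every }\varepsilon>0 .$$
If $\chi\to\infty$, the theorem also gives $\limsup\chi(n)\|\tilde G_n-G\|$ to within an absolute factor. Chapter 2 contains the deterministic facts we need. Chapters 3 and 4 bound the tail of $\|\tilde f_n-f\|$ from above and from below in terms of $S$. Chapter 5 transfers these bounds to $\tilde G_n$ and evaluates the criterion in several cases.

Watelet's theorem 5.3 assumes that the mesh tends to zero and that all cells near $0$ are at least $n^{-1}(\log n)^r$ long, for some $r>1$. It allows one atom, at the end of the support. His theorem 5.4, with his section 3.13, gives the error $o(n^{-1/3}\log n)$ when $G$ has a bounded derivative and satisfies a tail condition. He does not consider necessity. (A later article on the problem, Watelet and Winter (1991), was not available to us.)

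Most subsequent work concerns the Grenander estimator. Woodroofe and Sun (1993) showed that it is inconsistent at $0$; see also Kulikov and Lopuhaä (2006) and Balabdaoui et al. (2011). The results closest to ours are the following.

- Durot, Kulikov and Lopuhaä (2012) obtained the uniform rate $(\log n/n)^{1/3}$, in probability, for densities on $[0,1]$ with derivative bounded away from $0$ and $-\infty$. Shrinking neighbourhoods of the endpoints are excluded. With more smoothness they obtained a Gumbel limit.
- Yang and Barber (2019) gave a finite-sample upper bound of that order, away from the endpoints, for Lipschitz densities bounded below. Mösching and Dümbgen (2020) gave uniform upper bounds under Hölder conditions in regression.
- At a single interior point, Cator (2011) found the rate for a general monotone function continuous there. Dümbgen, Wellner and Wolff (2016) proved a law of the iterated logarithm in the smooth case.

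We know of no earlier characterization of the uniform rates which holds for arbitrary densities and grids. Our constants are not sharp, and we do not recover the limit laws just cited.

The threshold $\log\log n/n$ in corollary 5.6 is familiar from the work of Kiefer (1972) and Wellner (1978) on the empirical distribution function near $0$. Series over dyadic blocks occur in Prokhorov's criteria for the strong law. Symmetrization, peeling and Poissonization are standard tools. The step special to this problem is the lower bound in chapter 4, which shows that monotonization cannot remove the fluctuations counted by $S$.

### 1.6. Notation.

We take $F_n$ right-continuous and assume, as we may, that all $X_i>0$. For $r<s$, put
$$Av_n(r,s)=\frac{F_n(s)-F_n(r)}{s-r},\qquad \nu_n(r,s)=n\{F_n(s)-F_n(r)-F(s)+F(r)\},$$
and let $\nu_n(r,r)=0$. For $I=(r,s]$ we also write $\nu_n(I)$, $F(I)=F(s)-F(r)$ and $|I|=s-r$. For $y>0$, let
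$$q(y)=\min\{x\ge0:f(x)\le y\}.$$
Thus $f(x)>y$ exactly when $x<q(y)$.

The letters $c$ and $C$ denote positive constants which may change from line to line. In chapter 4 they are absolute. In chapter 5 they may depend on $G$ and on other fixed parameters.

## 2. The monotonized estimator on a grid.

### 2.1. Introduction.

Move each observation to the first point of $T_n$ at or after it. This does not change $F_n$ on $T_n$, and $\tilde F_n$ is the least concave majorant of the empirical distribution function of the moved observations. So $\tilde F_n$ is polygonal.

Call *vertices* the origin and the finitely many points where its slope changes. The vertices belong to $T_n$, and $\tilde F_n=F_n$ at each of them. Also $0<\tilde f_n(0)<\infty$, and $\tilde f_n=0$ from the last vertex on. The first lemma is a form of the usual min-max formula.

**Lemma 2.2.** Let $x\ge0$.

(a) If $r\in T_n$ and $r\le x$, then $\tilde f_n(x)\le Av_n(r,s)$ for some $s\in T_n$ with $s>x$.

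(b) If $s\in T_n$ and $s>x$, then $\tilde f_n(x)\ge Av_n(r,s)$ for some $r\in T_n$ with $r\le x$.

*Proof.* In (a) we may suppose that $\tilde f_n(x)>0$. Let $s$ be the first vertex after $x$. Then
$$F_n(s)-F_n(r)\ge\tilde F_n(s)-\tilde F_n(r)\ge(s-r)\tilde f_n(x).$$
In (b), let $r$ be the last vertex in $[0,x]$. Both inequalities are then reversed. □

**Lemma 2.3.** Suppose that $\|\tilde f_n-f\|\le\delta$.

(a) $b(T_n)\le2\delta$.

(b) For each $w\ge0$ there is $r\in[0,w]$ such that $f(r)\le f(w)+2\delta$ and
$$\nu_n(r,v)\le n\delta(v-r)\quad\text{for all }v\in T_n,\ v\ge w .$$

(c) For each $w>0$ with $f(w^-)>\delta$ there is $s\ge w$ such that $f(s^-)\ge f(w^-)-2\delta$ and
$$\nu_n(u,s)\ge-n\delta(s-u)\quad\text{for all }u\in T_n,\ u\le w .$$

*Proof.* If $(u,v)$ is a gap, $\tilde f_n$ is constant on $[u,v)$. This gives (a).

For (b), let $r$ be the last vertex in $[0,w]$. Then $\tilde f_n(r)=\tilde f_n(w)$, which gives the first claim, and
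$$F_n(v)-F_n(r)\le\tilde F_n(v)-\tilde F_n(r)\le F(v)-F(r)+\delta(v-r).$$

For (c), note that $\tilde f_n(w^-)>0$, so there is a first vertex $s\ge w$. Then $\tilde f_n(s^-)=\tilde f_n(w^-)$ and $F_n(s)-F_n(u)\ge\tilde F_n(s)-\tilde F_n(u)$. We conclude in the same way. □

**Lemma 2.4.** Suppose that $b>0$ and $b(T)\le b$. Then $T$ contains every point where $f$ jumps by more than $b$. Moreover:

(a) If $r$ is the last point of $T$ in $[0,x]$, then $f(r)\le f(x)+b$.

(b) If $y>0$ and $s$ is the first point of $T$ with $f(s)\le y$, then $f\ge y-b$ on $[0,s)$.

(c) For each $x>0$ there is $r\in T$ with $r<x$ and $f(r)\le f(x^-)+b$.

*Proof.* The first assertion and (a) follow from the definition of $b(T)$. For (b), apply (a) to $x<s$, noting that $f(r)>y$. For (c), let $u=\sup(T\cap[0,x))$. If $u=x$, take $r$ close to $x$. Otherwise $u$ is the left end of a gap $(u,v)$ with $v\ge x$, and we take $r=u$. □

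## 3. An upper bound for the uniform error.

### 3.1. Introduction.

By lemma 2.2, it is enough to control averages over intervals. We group the intervals according to a level of $f$ which they cross, so that each level contributes to the bound once, however many grid points there are.

In the next two lemmas, $Y_1,Y_2,\ldots$ are any independent, identically distributed real random variables, and $\nu_n(I)=\sum_{i\le n}(1_I(Y_i)-P[Y_1\in I])$. Intervals $I$ have the form $(r,s]$.

**Lemma 3.2.** Let $J$ be an interval, and let $m>0$ satisfy $m\ge NP[Y_1\in J]$. For $z>0$,
$$P\Big[\max_{n\le2N}\sup_{I\subset J}|\nu_n(I)|\ge8z\Big]\le4(1+z/m)^{-z}.$$

*Proof.* The sequence $Z_n=\sup_{I\subset J}|\nu_n(I)|$ is a submartingale. Let $\sigma_i$ be independent random signs, and let $\lambda>0$. By the symmetrization inequality (van der Vaart and Wellner, 1996, lemma 2.3.1),
$$\mathbb Ee^{\lambda Z_{2N}/4}\le\mathbb E\exp\Big\{\frac\lambda2\sup_{I\subset J}\Big|\sum_{i\le2N}\sigma_i1_I(Y_i)\Big|\Big\}.$$

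Condition on the $Y_i$, and order the $K$ of them which lie in $J$. The supremum on the right is at most $2\max_{i\le K}|R_i|$, where $(R_i)$ is a simple random walk. By Lévy's inequality, the conditional expectation is at most $2\mathbb Ee^{\lambda|R_K|}\le4(\cosh\lambda)^K$. Since $K$ is binomial with mean at most $2m$,
$$\mathbb Ee^{\lambda Z_{2N}/4}\le4\exp\{2m(\cosh\lambda-1)\}\le4\exp\{m\lambda(e^\lambda-1)\}.$$
Take $\lambda=\log(1+z/m)$. Doob's inequality gives the bound $4e^{-2\lambda z+\lambda z}$. □

**Lemma 3.3.** Let $y,\theta>0$, $L\ge0$ and $x\in\mathbb R$. Let $\mathcal I$ be a family of intervals $I=(r,s]$ such that $r\le x\le s$, $|I|\ge L$ and $P[Y_1\in I]\le y|I|$. Outside an event of probability at most $2(1+\theta/y)^{-N\theta L}$,
$$|\nu_n(I)|\le32N\theta|I|\quad\text{for all }n\le2N\text{ and }I\in\mathcal I .$$

*Proof.* Put $p=(1+\theta/y)^{-N\theta L}$. We may assume that $p\le1/2$, so $L>0$. For $i\ge0$, let $J_i$ be the union of those $I\in\mathcal I$ with $2^iL\le|I|<2^{i+1}L$. Its parts to the left and to the right of $x$ each have probability at most $2^{i+1}yL$. Apply lemma 3.2 to $J_i$ with $m=4\cdot2^iNyL$ and $z=4\cdot2^iN\theta L$. The total exceptional probability is at most
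$$4\sum_{i\ge0}p^{4\cdot2^i}\le\frac{4p^4}{1-p^4}\le2p .\qquad\square$$

We now return to the $X_i$, and fix a block $B$ and $\eta>0$.

**Lemma 3.4.** Let $a\ge0$. Outside an event of probability at most $5\rho(a)$,
$$Av_n(a,s)\le f(a)+32\eta\quad\text{for all }n\in B\text{ and }s\in T_B,\ s>a .$$

*Proof.* We may assume that $f(a)>0$. Consider first the points $s\in T_B$ with $0<N\eta(s-a)<1$, if there are any. Let $m$ be the supremum of $N(F(s)-F(a))$ over them. The probability that one of these intervals $(a,s]$ contains one of $X_1,\ldots,X_{2N}$ is at most
$$\min(1,2m)\le\frac{3m}{1+m}\le3\rho(a).$$
Outside this event, the corresponding averages vanish.

Next let $s_0$ be the first point of $T_B$ with $N\eta(s_0-a)\ge1$. Put $L=s_0-a$ and $y=(F(s_0)-F(a))/L\le f(a)$. By concavity, $F(s)-F(a)\le y(s-a)$ for $s\ge s_0$. Apply lemma 3.3 to these intervals $(a,s]$, with $\theta=\eta$. The exceptional probability is at most $2\phi(NyL,N\eta L)\le2\rho(a)$. □

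**Theorem 3.5.** If $b(B)\le\eta$, then
$$P\Big[\max_{n\in B}\|\tilde f_n-f\|>101\eta\Big]\le5S(B,\eta).$$

*Proof.* For each $k$ with $\ell_k<\infty$, consider the intervals $(r,s]$ with
$$0\le r\le q((k+1)\eta)\le s,\qquad s-r\ge\ell_k .$$
Let $\mathcal I_k^+$ consist of those with $f(r)\le(k+4)\eta$, and $\mathcal I_k^-$ of those with $f\ge(k-1)\eta$ on $[r,s)$.

Apply lemma 3.3 to $\mathcal I_k^+$ with $y=(k+4)\eta$ and $\theta=3\eta$. We have $3\log(1+\frac3{k+4})\ge\frac9{k+7}\ge\frac1k$. So, outside an event of probability at most $2e^{-N\eta\ell_k/k}$,
$$\text{(i)}\qquad Av_n(r,s)\le(k+100)\eta\quad\text{for }(r,s]\in\mathcal I_k^+,\ n\in B .$$

For $\mathcal I_k^-$, thin the sample. Independently for each $i$, put $Y_i=X_i$ with probability $\min\{1,k\eta/f(X_i)\}$, and $Y_i=-1$ otherwise. For $I\in\mathcal I_k^-$, the probability $P[Y_1\in I]$ lies between $(k-1)\eta|I|$ and $k\eta|I|$. Apply lemma 3.3 with $y=k\eta$ and $\theta=2\eta$, noting that $2\log(1+\frac2k)\ge\frac1k$. Thinning only lowers the counts. So, outside an event of probability at most $2e^{-N\eta\ell_k/k}$,
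$$\text{(ii)}\qquad Av_n(r,s)\ge(k-65)\eta\quad\text{for }(r,s]\in\mathcal I_k^-,\ n\in B .$$

With probability at least $1-4S_1-5S_2$, statements (i) and (ii) hold for every $k$, and the conclusion of lemma 3.4 holds for every $a\in\mathcal A(\eta)$. Suppose that they do, and fix $n\in B$ and $x\ge0$.

We first bound $\tilde f_n(x)$ from below. We may suppose that $f(x)>2\eta$. Choose $k\ge1$ with $(k+1)\eta<f(x)\le(k+2)\eta$. Let $s$ be the first point of $T_n$ with $f(s)\le k\eta$, and let $r'$ be the last point of $T_n$ in $[0,x]$. By lemma 2.4(a), $(k+1)\eta<f(r')\le(k+3)\eta$, so $s-r'\ge\ell_k$. By lemma 2.4(b), every $(r,s]$ with $0\le r\le r'$ then belongs to $\mathcal I_k^-$. Lemma 2.2(b) and (ii) give $\tilde f_n(x)\ge f(x)-67\eta$.

For the bound from above, choose $k\ge1$ with $(k-1)\eta\le f(x)<k\eta$, and put $a=q((k+1)\eta)\le x$. If $a\in\mathcal A(\eta)$, then $a\in T_n$, and lemmas 2.2(a) and 3.4 give $\tilde f_n(x)\le(k+33)\eta\le f(x)+34\eta$.

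Otherwise $a>0$ and $f(a^-)\le(k+3)\eta$. Lemma 2.4(c) gives $r\in T_n$ with $r<a$ and $(k+1)\eta<f(r)\le(k+4)\eta$. Every $s\in T_n$ with $s>x$ has $f(s)\le k\eta$, so $(r,s]\in\mathcal I_k^+$. Lemma 2.2(a) and (i) give $\tilde f_n(x)\le f(x)+101\eta$. □

## 4. A lower bound for the uniform error.

### 4.1. Introduction.

To each term of $S$ we attach an event which makes an error larger than $\eta/200$ likely, and whose probability is at least a constant times that term. These events involve only a Poisson subsample of the $X_i$ with $N/2<i\le N$. This gives independence between separated levels of $f$, and also between separated blocks.

**Lemma 4.2.** Let $Z$ be Poisson with mean $\lambda>0$, and put $H(x)=x\log(1+x/\lambda)$.

(a) If $x\ge1$, then $P[Z\ge\lambda+x]\ge ce^{-25H(x)}$.

(b) If $\lambda\ge16$ and $1\le x\le\lambda/2$, then $P[Z\ge\lambda+x]$ and $P[Z\le\lambda-x]$ are both at least $ce^{-25x^2/\lambda}$.

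*Proof.* For $i\ge1$, Stirling's formula gives $P[Z=i]\ge e^{-1}i^{-1/2}e^{-Q(i)}$, where $Q(i)=i\log(i/\lambda)-i+\lambda$. From $\log t\le t-1$,
$$Q(i)\le(i-\lambda)\log(i/\lambda)\qquad\text{and}\qquad Q(i)\le(i-\lambda)^2/\lambda .$$

For (a), sum over the $w=\lceil\sqrt{\lambda+x}\rceil$ integers in $[\lambda+x,\lambda+x+w)$. They are at most $3(\lambda+x)$, so the sum is at least $ce^{-H(x+w)}$. Now $x+w\le5\max(x,\sqrt\lambda)$, $H(5t)\le25H(t)$ and $H(\sqrt\lambda)\le1$. Hence $H(x+w)\le25H(x)+25$.

The first bound in (b) follows from (a). For the second, sum over the $w=\lceil\sqrt\lambda\rceil$ integers in $(\lambda-x-w,\lambda-x]$. They lie in $[1,\lambda]$ and satisfy $Q(i)\le2x^2/\lambda+8$. □

### 4.3. A Poisson subsample.

Put $M=800^2$ and $c_0=e^{-4M}$. Fix $\eta>0$ and a block $B$ with $N\ge2M$, and let
$$\delta=\frac\eta{200},\qquad\zeta=\frac{\min(\mu\eta,1)}{200},\qquad E=\Big[\max_{n\in B}\|\tilde f_n-f\|>\delta\Big].$$

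Let $Y_i=X_{N+1-i}$ for $1\le i\le N/2$. As auxiliary variables, take $Y_i$ for $i>N/2$ with density $f$, and a Poisson variable $\Pi$ with mean $N/4$, all independent of each other and of the $X_i$. The points $Y_1,\ldots,Y_\Pi$ form a Poisson process of intensity $Nf/4$. Let $\mathcal H$ be the $\sigma$-field generated by $(\Pi,Y_1,\ldots,Y_\Pi)$. Let $\xi(I)$ be the number of these points in $I$, minus $NF(I)/4$.

Let $W=[|\Pi-N/4|\le N\zeta]$. By Bernstein's inequality for the Poisson law,
$$P(W^c)\le2e^{-N\zeta^2}.$$

Let $n\in B$. On $W$ we have $\Pi\le N/2$, so the Poisson points are among $X_1,\ldots,X_n$. Given $\mathcal H$, the other $n-\Pi$ observations are independent with density $f$. Let $\nu_n'(I)$ be their count in $I$, minus $(n-\Pi)F(I)$. Then $\nu_n(I)-\xi(I)-\nu_n'(I)=(N/4-\Pi)F(I)$. Since $F(I)\le|I|/\mu$,
$$(*)\qquad|\nu_n(I)-\xi(I)-\nu_n'(I)|\le N\delta|I|\quad\text{on }W .$$

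Call $A\in\mathcal H$ a *forcing event* if $P(E\mid\mathcal H)\ge c_0$ a.s. on $A\cap W$. A finite union of forcing events is forcing.

**Lemma 4.4.** Suppose that $b(B)\le2\delta$ and $\ell_k<\infty$. There is an interval $J$, on whose interior $k\eta\le f\le(k+4)\eta$, and a forcing event $A$, determined by the Poisson points in $J$, such that
$$P(A)\ge c\exp(-N\eta\ell_k/k).$$

*Proof.* Choose $n\in B$ and $u,s_0\in T_n$ with
$$(k+1)\eta<f(u)\le(k+4)\eta,\qquad f(s_0)\le k\eta,\qquad s_0-u\le\ell_k+(N\eta)^{-1}.$$
Put $w=q((k+\frac23)\eta)$, and let $v$ be the first point of $T_n$ with $f(v)\le(k+\frac13)\eta$. Then $u<w\le v\le s_0$. Let $J=(u,v]$, $L=v-u$ and $m=NF(J)$. By lemma 2.4(b), $f\ge k\eta$ on $[u,v)$, so $m\ge Nk\eta L$.

Suppose that $E$ does not occur, and apply lemma 2.3 at $w$. The point $r$ of part (b) has $f(r)\le(k+\frac23)\eta+2\delta<f(u)$, so $r>u$. The point $s$ of part (c) has $f(s^-)\ge(k+\frac23)\eta-2\delta>f(v)$, so $s\le v$. Thus on $E^c$ the following three statements hold:

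(i) $\nu_n(r,v)\le2N\delta L$ for some $r\in[u,w]$.

(ii) $\nu_n(u,s)\ge-2N\delta L$ for some $s\in[w,v]$.

(iii) $J$ contains one of $X_1,\ldots,X_n$.

For (iii), note that the count in $(u,s]$ is at least $n(k\eta-\delta)(s-u)>0$. We distinguish three cases.

*Case 1: $m\le M$.* Let $A$ be the event that $J$ contains no Poisson point. Then $P(A)\ge e^{-M/4}$. Since $F(J)\le1/2$, the other observations avoid $J$ with conditional probability at least $(1-F(J))^{2N}\ge e^{-4M}$. By (iii), $A$ is forcing.

*Case 2: $m>M$ and $F(v)-F(w)\ge F(J)/2$.* Put $x=3N\delta L+25\sqrt m$ and
$$A=\Big[\xi(w,v)\ge x,\ \ \sup_{u\le r\le w}|\xi(r,w)|\le\sqrt m\Big].$$
The two conditions are independent. By Kolmogorov's inequality, the second has probability at least $3/4$.

The Poisson count in $(w,v]$ has mean $\lambda\ge m/8$, and $1\le x\le3m/200+m/32\le\lambda/2$. Further,
$$\frac{25x^2}\lambda\le\frac{3600(N\delta L)^2}m+C\le\frac{N\eta L}k+C\le\frac{N\eta\ell_k}k+1+C .$$
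Lemma 4.2(b) gives the required bound on $P(A)$.

Apply lemma 3.2 to the other observations, with $z=3\sqrt m$. As $4(1+3/\sqrt m)^{-3\sqrt m}\le1/16$, we have $\sup_{I\subset J}|\nu'_n(I)|<24\sqrt m$ with conditional probability at least $1/2$. When this occurs together with $A\cap W$, inequality $(*)$ gives, for every $r\in[u,w]$,
$$\nu_n(r,v)>x-\sqrt m-24\sqrt m-N\delta L=2N\delta L .$$
So (i) fails, and $A$ is forcing.

*Case 3: $m>M$ and $F(w)-F(u)>F(J)/2$.* With the same $x$, take
$$A=\Big[\xi(u,w)\le-x,\ \ \sup_{w\le s\le v}|\xi(w,s)|\le\sqrt m\Big].$$
The estimates of case 2 apply, with the lower tail in lemma 4.2(b). They give $\nu_n(u,s)<-2N\delta L$ for every $s\in[w,v]$, so that (ii) fails. □

**Lemma 4.5.** Let $a\in\mathcal A(\eta)$ and $s\in T_B$, with $s>a$. Put $J=(a,s]$, $m=NF(J)$ and $d=N\eta|J|$. There is a forcing event $A$, determined by the Poisson points in $J$, with $P(A)\ge c\,\phi(m,d)$.

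*Proof.* We may assume that $m>0$. Choose $n\in B$ with $s\in T_n$. On $E^c$, apply lemma 2.3(b) with $w=a$. Either $a=0$ or $f$ jumps at $a$ by more than $2\delta$, so $r=a$. Since $n<2N$,
$$\text{(i)}\qquad\nu_n(J)<d/100\quad\text{on }E^c .$$

Suppose first that $m\le1/4$ and $d\le50$. On $E^c$, the count in $J$ is less than $2m+d/100\le1$, and so is zero. Hence the event that $J$ contains a Poisson point is forcing. Its probability is $1-e^{-m/4}\ge m/8\ge\phi(m,d)/8$.

In the remaining case, $x=d/50+2\sqrt m\ge1$. Take $A=[\xi(J)\ge x]$. By Chebyshev's inequality, $\nu'_n(J)>-2\sqrt m$ with conditional probability at least $1/2$. On $A\cap W$, this and $(*)$ give $\nu_n(J)>3d/200$. By (i), $A$ is forcing.

Now apply lemma 4.2(a) with $\lambda=m/4$. We have $x\le\max(d/25,4\sqrt m)$ and $H(4\sqrt m)\le64$, while
$$25H(d/25)\le d^*\log(1+d^*/m)=-\log\phi(m,d).$$
Thus $P(A)\ge c\,\phi(m,d)$. □

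**Theorem 4.6.** In the setting of 4.3, there is an event $A$, determined by $(X_i)_{N/2<i\le N}$ and the auxiliary variables, such that
$$P(E\cap A)\ge c_0P(A),\qquad P(A)\ge c\min\{S(B,\eta),1\}-2e^{-N\zeta^2}.$$
In particular,
$$P\Big[\max_{n\in B}\|\tilde f_n-f\|>\frac\eta{200}\Big]\ge c\min\{S(B,\eta),1\}-2e^{-N\zeta^2}.$$

*Proof.* If $b(B)>2\delta$, then $E$ is certain by lemma 2.3(a), and we let $A$ be the sure event. Assume that $b(B)\le2\delta$. It is enough to find a forcing event of probability at least $c\min(S,1)$, since its intersection with $W$ will serve as $A$.

The intervals of lemma 4.4 are disjoint when their indices $k$ differ by at least $5$. The corresponding events are therefore independent within each residue class modulo $5$. So the union of all these events has probability at least $1-e^{-cS_1/5}$. This suffices if $S_1\ge e^{-1}$.

Suppose that $S_1<e^{-1}$. Let $a<a'$ be consecutive points of $\mathcal A(\eta)$. By lemma 2.4, both lie in $T_n$ for all $n\in B$. As $f(a)>f(a')+2\eta$, there is $k\ge1$ with $(k+1)\eta<f(a)\le(k+2)\eta$ and $f(a')\le k\eta$. Hence $\ell_k\le a'-a$, and $S_1<e^{-1}$ implies $N\eta(a'-a)>1$.

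For $s\ge a'$, the quantity maximized in $\rho(a)$ is therefore $(1+d/m)^{-d}$, in the notation of lemma 4.5. It is nonincreasing in $s$, because $d$ and $d/m$ are nondecreasing. So the supremum defining $\rho(a)$ may be restricted to $s\le a'$.

Consequently we can choose disjoint intervals $(a,s_a]$, one for each $a\in\mathcal A(\eta)$, with $s_a\in T_B$ and $\phi\ge\rho(a)/2$. Lemma 4.5 gives independent forcing events whose union has probability at least $1-e^{-cS_2}$. The union of both families of events has probability at least $c\min(S,1)$. □

**Theorem 4.7.** Let $(\eta_j)$ be a positive sequence.

(a) If it is admissible, then a.s. $\max_{n\in B_j}\|\tilde f_n-f\|\le101\eta_j$ for all large $j$.

(b) Suppose that it is bounded and that $2^j\eta_j^2/\log j\to\infty$. If it is not admissible, then a.s. $\max_{n\in B_j}\|\tilde f_n-f\|>\eta_j/200$ for infinitely many $j$.

*Proof.* Part (a) follows from theorem 3.5 and the Borel–Cantelli lemma.

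In (b), if $b(B_j)>\eta_j$ infinitely often, use lemma 2.3(a). Otherwise $\sum_jS(B_j,\eta_j)=\infty$. For large $j$, let $E_j$ and $A_j$ be the events of theorem 4.6, constructed with independent auxiliary variables for different $j$. The terms $2e^{-N\zeta^2}$ are summable in $j$. Hence $\sum P(A_j)=\infty$ along the even or along the odd integers, and we keep only the indices of that parity.

The event $E_j\cap A_j$ involves observations of index below $2^{j+1}$, while the later events $A_i$ involve observations of index above $2^{j+1}$. So $E_j\cap A_j$ is independent of $(A_i)_{i>j}$, and the $A_j$ are independent.

We decompose according to the last $A_j$ which occurs, a classical device (compare Baum, Katz and Stratton, 1971). For $j_0\le j\le j_1$, the events $C_j=A_j\cap\bigcap_{j<i\le j_1}A_i^c$ are disjoint, and $P(E_j\cap C_j)\ge c_0P(C_j)$. Therefore
$$P\Big(\bigcup_{j\ge j_0}E_j\Big)\ge c_0P\Big(\bigcup_{j_0\le j\le j_1}A_j\Big)\to c_0\qquad(j_1\to\infty).$$
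Thus infinitely many $E_j$ occur with probability at least $c_0$. By the Hewitt–Savage law, this probability is one. □

## 5. Application to renewal processes.

### 5.1. Introduction.

Division by $\tilde f_n(0)$ might conceivably cancel part of the error of $\tilde f_n$. The next lemma shows that it does not do so at the rates we consider, and the main theorem follows. We then work out the criterion for $\chi\equiv1$ and for continuous $G$. Put $e_n=\|\tilde G_n-G\|$, and let $G^{-1}(p)=\min\{x:G(x)\ge p\}$, which is positive for $0<p<1$.

**Lemma 5.2.** We always have $e_n\le2\mu\|\tilde f_n-f\|$. If $e_n\le1/4$, then
$$\mu\|\tilde f_n-f\|\le3e_n+\frac{2\mu\|F_n-F\|}{G^{-1}(1/4)} .$$

*Proof.* The first claim follows from the identity
$$\text{(i)}\qquad\mu(\tilde f_n-f)=(\mu\tilde f_n(0)-1)(1-\tilde G_n)+G-\tilde G_n .$$

Suppose that $e_n\le1/4$. The point $t=\tilde G_n^{-1}(1/2)$ is a vertex, and $t\ge G^{-1}(1/4)$. Put $V=\int_0^t(1-\tilde G_n)\ge t/2$. Then $F_n(t)=\tilde f_n(0)V$ and $|V-\mu F(t)|\le te_n$. Hence
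$$|\mu\tilde f_n(0)-1|=\frac{|\mu F_n(t)-V|}V\le2e_n+\frac{2\mu\|F_n-F\|}t .$$
Insert this in (i). □

**Theorem 5.3.** Let $G$ be any distribution function with $G(0)=0$ and finite mean $\mu$. Let $(T_n)$ be any sequence of grids, and let $\chi$ be a rate in the sense of 1.3. Then
$$\Lambda=\limsup_n\chi(n)\|\tilde G_n-G\|$$
is a.s. equal to a constant in $[0,\infty]$.

(a) $\Lambda=0$ if and only if
$$\chi(n)\,b(T_n)\to0\qquad\text{and}\qquad\sum_jS\big(B_j,\varepsilon/\chi(2^j)\big)<\infty\ \text{ for every }\varepsilon>0 .$$

(b) Suppose that $\chi(n)\to\infty$. Let $\varepsilon^*\in[0,\infty]$ be the infimum of those $\varepsilon>0$ for which $(\varepsilon/\chi(2^j))_j$ is admissible. Then
$$\frac{\mu\varepsilon^*}{600}\le\Lambda\le404\,\mu\varepsilon^* .$$

*Proof.* The Hewitt–Savage law shows that $\Lambda$ is constant. Put $\eta_j=\varepsilon/\chi(2^j)$. This sequence is bounded, and $2^j\eta_j^2/\log j\to\infty$. For large $j$ and $n\in B_j$, we have $\varepsilon\le\chi(n)\eta_j\le2\varepsilon$. In particular, the conditions in (a) say that $(\eta_j)$ is admissible for every $\varepsilon$.

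If $(\eta_j)$ is admissible, theorem 4.7(a) and lemma 5.2 give $\Lambda\le404\mu\varepsilon$. This proves sufficiency in (a) and the upper bound in (b).

For the converse statements, we may suppose that $\Lambda=0$, or that $\Lambda<\infty$ and $\chi\to\infty$. In either case $e_n\to0$ a.s. By the Chung–Smirnov law of the iterated logarithm, $\chi(n)\|F_n-F\|\to0$ a.s. If $(\eta_j)$ is not admissible, theorem 4.7(b) and lemma 5.2 therefore give
$$\frac{\mu\varepsilon}{200}\le\mu\limsup_n\chi(n)\|\tilde f_n-f\|\le3\Lambda .$$
This proves necessity in (a) and the lower bound in (b). □

*Remark.* The same argument applies to the blocks $\{n\}$, using theorems 3.5 and 4.6 directly. For positive nondecreasing $\chi(n)=o(\sqrt n)$, it shows that $\chi(n)e_n\to0$ in probability if and only if $\chi(n)b(T_n)\to0$ and $S(\{n\},\varepsilon/\chi(n))\to0$ for every $\varepsilon>0$.

**Proposition 5.4.** If $G$ is not concentrated at one point then, for any grids,
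$$\limsup_n\sqrt{n/\log\log n}\;e_n>0\quad\text{a.s.}$$

*Proof.* Put $\alpha_n=\sqrt{\log\log n/n}$. Choose continuity points $p<p'$ of $G^{-1}$ in $(0,1)$ such that $t=G^{-1}(p)<t'=G^{-1}(p')$. Then $0<F(t)<F(t')$.

Consider the event $[e_n=o(\alpha_n)]$. On it, the vertices $t_n=\tilde G_n^{-1}(p)$ and $t'_n=\tilde G_n^{-1}(p')$ converge to $t$ and $t'$, and $\tilde f_n(0)$ is bounded by lemma 5.2. As in the proof of that lemma, $F_n(t_n)=\tilde f_n(0)\{\mu F(t_n)+O(e_n)\}$, and likewise at $t_n'$. Hence
$$(F_n-F)(t_n)\,F(t'_n)-(F_n-F)(t'_n)\,F(t_n)=o(\alpha_n).$$

By Finkelstein (1971), the sequence $(F_n-F)/\alpha_n$ is a.s. relatively compact in the supremum norm, with continuous limit points. So $t_n,t_n'$ may be replaced by $t,t'$. The left side is then the mean of $n$ independent copies of a bounded, centred, nondegenerate variable. By the law of the iterated logarithm, the event considered is null. □

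**Theorem 5.5.** For any $G$ as in 1.2 and any grids, $\|\tilde G_n-G\|\to0$ a.s. if and only if the following three conditions hold.

(a) $b(T_n)\to0$.

(b) If $a=0$, or if $a$ is an atom of $G$ with $G(a)<1$, then for every $\gamma>0$,
$$\sum_j\ \sup_{t\in T_{B_j},\ t>a}2^j(t-a)\,e^{-\gamma2^j(t-a)}<\infty .$$

(c) If $a$ is an atom of $G$, then for every $\gamma>0$,
$$\sum_j\ \sup_{t\in T_{B_j},\ t<a}e^{-\gamma2^j(a-t)}<\infty .$$

*Proof.* Apply theorem 5.3(a) with $\chi\equiv1$. For fixed $\eta$, only finitely many $k$ and $a$ occur in $S$, so we may examine the terms one at a time. As $\eta\downarrow0$, the sets $\mathcal A(\eta)$ exhaust the origin and the atoms.

We first show that (b) is equivalent to $\sum_jS_2<\infty$ for all $\eta$. If $G(a)=1$, then $\rho(a)=0$. Let $y=f(a)>0$ and $x=2^j(t-a)$. The arguments of $\phi$ are $m\le yx$ and $d=\eta x$. Thus $\phi\le yx$ for $x\le1/\eta$, and $\phi\le(1+\eta/y)^{-\eta x}$ for $x\ge1/\eta$. So $\phi\le Cxe^{-\gamma x}$ with $\gamma=\eta\log(1+\eta/y)$, and (b) is sufficient.

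Conversely, choose $\sigma>0$ with $f(a+\sigma)\ge y/2$. For $t\le a+\sigma$ we have $m\ge yx/2$. Then $\phi\ge cx$ for $x\le1/\eta$, and $\phi\ge e^{-2\eta^2x/y}$ for $x\ge1/\eta$. So $xe^{-\gamma x}\le C\phi$ with $\gamma=4\eta^2/y$, which is arbitrary. The points $t>a+\sigma$ always contribute a convergent series to (b). Hence (b) is necessary.

Now assume (a). We show that (c) is equivalent to $\sum_jS_1<\infty$ for all $\eta$. Put $g_j(a)=\inf\{a-t:t\in T_{B_j},\,t<a\}$. Fix $\eta$ and $k$ with $(k+1)\eta<f(0)$, and let $a=q((k+1)\eta)$. If $a<q(k\eta)$, then $\ell_k\ge q(k\eta)-a>0$ for every $j$, and the $k$-th terms are summable. Otherwise $a$ is an atom and $\ell_k\ge g_j(a)$. So (c) is sufficient.

Conversely, let $a$ be an atom, and take $2\eta<f(a^-)-f(a)$. Choose $k\ge1$ with $(k+1)\eta<f(a^-)\le(k+2)\eta$. Then $f(a)\le k\eta$. For large $n$, lemma 2.4 shows that $a\in T_n$, and that some $r\in T_n$ with $r<a$ has $f(r)\le(k+3)\eta$. The same bound holds at all later points. Hence $\ell_k\le g_j(a)$ for large $j$. This gives (c) with $\gamma=\eta/k$, which can be made arbitrarily small. □

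In the rest of the chapter, a statement involving $h_n$ assumes that $T_n$ has a first gap $(0,h_n)$.

**Corollary 5.6.** Let $G$ be continuous and let $nh_n$ be nondecreasing. Then $\|\tilde G_n-G\|\to0$ a.s. if and only if
$$b(T_n)\to0\qquad\text{and}\qquad nh_n/\log\log n\to\infty .$$

*Proof.* Put $u_j=2^jh_{2^j}$. The least positive point of $2^jT_{B_j}$ lies in $[u_j/2,u_j]$, and $u_j\ge u_0>0$. So condition 5.5(b) says that $\sum_je^{-\gamma u_j}<\infty$ for every $\gamma>0$. For a nondecreasing sequence, this is equivalent to $u_j/\log j\to\infty$. □

*Remarks.*

A. The hypotheses of parts (a) and (c) of Watelet's theorem 5.3 imply the conditions of theorem 5.5. His part (b) omits a neighbourhood of an unknown terminal atom, and uses the lower bound on cell lengths only to obtain $\limsup\tilde f_n(0)\le f(0)$. By lemmas 2.2(a) and 3.4, condition 5.5(b) at $a=0$ is enough for this.

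B. Very short cells can be harmless. Start from grids which give strong uniform consistency. Adding finitely many points of $(0,n^{-1}(\log n)^{-2}]$ to each $T_n$ preserves it, while adding the single point $(n\log n)^{-1}$ destroys it. Adding the point $a-n^{-1}(\log n)^{-2}$, to the left of an atom $a$, also destroys it.

### 5.7. Continuous lifetime distributions.

For continuous $G$, the criterion separates into a condition on the bias, a condition on $G$ and $\chi$ alone, and a condition on the first cell. Put
$$\Delta_k(\eta)=q(k\eta)-q((k+1)\eta),\qquad\Sigma(N,\eta)=\sum_{k\ge1:\ (k+1)\eta<f(0)}\exp\{-N\eta\Delta_k(\eta)/k\}.$$

**Lemma 5.7.1.** Let $G$ be continuous, and suppose that $b(B)\le\eta\le f(0)/2$.

(a) $\Sigma(N,5\eta)\le S_1\le\Sigma(N,\eta)$.

(b) With $h=\min_{n\in B}h_n$,
$$\exp\Big\{-\frac{2\mu}{Nh}-2\mu\eta^2Nh\Big\}\le S_2\le\exp\{-\mu\eta^2Nh/2\}.$$

*Proof.* The upper bound in (a) holds because $\ell_k\ge\Delta_k(\eta)$. For the lower bound, let $(5k+5)\eta<f(0)$ and $n\in B$. Let $r$ and $s$ be the first points of $T_n$ with $f(r)\le(5k+5)\eta$ and $f(s)\le(5k+2)\eta$. By lemma 2.4(b) and continuity, $f(r)\ge(5k+4)\eta$ and $f(s)\ge(5k+1)\eta$. Hence $\ell_{5k+2}\le s-r\le\Delta_k(5\eta)$. So term $5k+2$ of $S_1$ is at least term $k$ of $\Sigma(N,5\eta)$.

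For (b), note that $S_2=\rho(0)$. For $s\ge h$,
$$\phi(NF(s),N\eta s)\le(1+\mu\eta)^{-N\eta s}\le e^{-\mu\eta^2Nh/2}.$$
For the lower bound, take $s=h$, and use $F(h)\ge h/(2\mu)$ and $\phi(m,d)\ge e^{-(1+d^2)/m}$. □

**Theorem 5.7.2.** Let $G$ be continuous, let $\inf_nnh_n>0$, and let $\chi\to\infty$ be a rate. Consider the series
$$\text{(i)}\quad\sum_j\Sigma\big(2^j,\varepsilon/\chi(2^j)\big),\qquad\qquad\text{(ii)}\quad\sum_j\exp\Big\{-\frac{\varepsilon\,2^j\min_{n\in B_j}h_n}{\chi(2^j)^2}\Big\}.$$

(a) $\chi(n)e_n\to0$ a.s. if and only if $\chi(n)b(T_n)\to0$ and both series converge for every $\varepsilon>0$.

(b) $\chi(n)e_n=O(1)$ a.s. if and only if $\chi(n)b(T_n)=O(1)$ and each series converges for some $\varepsilon>0$.

*Proof.* Combine theorem 5.3 with lemma 5.7.1. For sufficiency in (b), we need a single large $\varepsilon$ which meets all three conditions. For a positive integer $p$, we have $\Delta_k(p\eta)\ge\Delta_{pk}(\eta)$, and hence $\Sigma(N,p\eta)\le\Sigma(N,\eta)$. So a large integer multiple of the value which makes (i) converge will do. □

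**Corollary 5.8.** Consider the following two cases.

(H) $G$ is Hölder continuous of order $\alpha\in(0,1]$ on $[0,\infty)$, and $\omega_n=(\log n/n)^{\alpha/(2\alpha+1)}$.

(W) $G$ has a density $g(x)\le C(1+x^{\beta-1})$ with $0<\beta<1$, and $\omega_n=(\log\log n/n)^{\beta/(2\beta+1)}$.

(a) In either case, suppose that $nh_n\omega_n^2$ is nondecreasing for large $n$. Then $\|\tilde G_n-G\|=O(\omega_n)$ a.s. if and only if
$$b(T_n)=O(\omega_n)\qquad\text{and}\qquad\liminf_n\frac{nh_n\omega_n^2}{\log\log n}>0 .$$

(b) For every continuous $G$ and all grids, $\limsup(n/\log n)^{1/3}e_n>0$ a.s. If moreover $\liminf_{x\downarrow0}x^{-\beta}G(x)>0$ for some $\beta\in(0,1)$, then
$$\limsup_n(n/\log\log n)^{\beta/(2\beta+1)}e_n>0\quad\text{a.s.}$$

*Proof.* (a) Apply theorem 5.7.2(b) with $\chi(n)=1/\omega_n$. As in corollary 5.6, series (ii) converges for some $\varepsilon$ exactly when the displayed lower limit is positive. It remains to show that (i) converges for large $\varepsilon$. Put $N=2^j$ and $\eta=\varepsilon\omega_N$. The interval from $q((k+1)\eta)$ to $q(k\eta)$ has $G$-measure $\mu\eta$, and $1/k\ge\mu\eta$.

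In case (H), $\Delta_k(\eta)\ge c\eta^{1/\alpha}$. With constants not depending on $\varepsilon$,
$$\Sigma(N,\eta)\le C\eta^{-1}\exp(-cN\eta^{2+1/\alpha})=C\eta^{-1}N^{-c\varepsilon^{2+1/\alpha}} .$$
This is summable in $j$ for large $\varepsilon$.

In case (W), $G$ is Hölder continuous of order $\beta$, so $\Delta_k(\eta)\ge c\eta^{1/\beta}$. Let $K$ be the largest index in $\Sigma$, and let $1\le i<K$. On the interval of index $K-i$ we have $G\ge\mu i\eta$. Hence $x\ge c(i\eta)^{1/\beta}$ there, and $g(x)\le C(i\eta)^{1-1/\beta}$. It follows that $\Delta_{K-i}(\eta)\ge ci^{1/\beta-1}\eta^{1/\beta}$. For large $N$, therefore,
$$\Sigma(N,\eta)\le\sum_{i\ge0}\exp\{-cN\eta^{2+1/\beta}\max(i,1)^{1/\beta-1}\}\le C(\log N)^{-c\varepsilon^{2+1/\beta}} .$$
This too is summable in $j$ for large $\varepsilon$.

(b) By theorem 5.3(a) and lemma 5.7.1(a), it suffices to show that series (i) diverges for small $\varepsilon$.

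For small $\eta$, at least $f(0)/(5\eta)$ indices satisfy $f(0)/4\le k\eta\le f(0)/2$. Their lengths $\Delta_k(\eta)$ add up to at most $q(f(0)/4)\le4\mu$. By Jensen's inequality,
$$\Sigma(N,\eta)\ge c\eta^{-1}\exp(-CN\eta^3).$$
With $\eta=\varepsilon(\log N/N)^{1/3}$, the right side tends to infinity when $C\varepsilon^3<1/3$.

Under the additional hypothesis, $\Delta_K(\eta)\le G^{-1}(2\mu\eta)\le C\eta^{1/\beta}$. So $\Sigma(N,\eta)\ge\exp(-CN\eta^{2+1/\beta})$. With $N=2^j$ and $\eta=\varepsilon(\log\log N/N)^{\beta/(2\beta+1)}$, these terms have a divergent sum for small $\varepsilon$. □

### 5.9. Examples.

A. Let $G$ be Lipschitz, and take equal cells of length $cn^{-1/3}$, as in Watelet's section 3.13. By corollary 5.8,
$$0<\limsup_n(n/\log n)^{1/3}\|\tilde G_n-G\|<\infty\quad\text{a.s.}$$
This replaces his bound $o(n^{-1/3}\log n)$ by the exact order, with no tail condition beyond $\mu<\infty$. The same order holds for the grid $\{0\}\cup[h_n,\infty)$ with
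$$h_n=n^{-1/3}(\log n)^{-2/3}\log\log n .$$
Under the monotonicity assumption of 5.8(a), a first cell of smaller order does not give this rate.

B. Let $G$ be a Weibull or gamma law of shape $\beta<1$. Equal cells of length $(\log\log n/n)^{1/(2\beta+1)}$ give
$$0<\limsup_n\Big(\frac n{\log\log n}\Big)^{\beta/(2\beta+1)}\|\tilde G_n-G\|<\infty\quad\text{a.s.},$$
and no sequence of grids makes this upper limit zero. Hölder continuity alone would give $\log n$ in place of $\log\log n$. The gain arises because the sum $\Sigma$ is dominated by the few levels nearest to $f(0)$.

## Bibliography.

Balabdaoui, F., H. Jankowski, M. Pavlides, A. Seregin and J.A. Wellner (2011). "On the Grenander estimator at zero". Statist. Sinica, 21. arXiv:0902.4453.

Baum, L.E., M. Katz and H.H. Stratton (1971). "Strong laws for ruled sums". Ann. Math. Statist., 42.

Cator, E. (2011). "Adaptivity and optimality of the monotone least-squares estimator". Bernoulli, 17. See also arXiv:0805.1855.

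Cox, D.R. (1969). "Some sampling problems in technology". In N.L. Johnson and H. Smith, Jr. (eds.), "New developments in survey sampling". Wiley-Interscience.

Dümbgen, L., J.A. Wellner and M. Wolff (2016). "A law of the iterated logarithm for Grenander's estimator". Stochastic Process. Appl., 126. arXiv:1502.00320.

Durot, C., V.N. Kulikov and H.P. Lopuhaä (2012). "The limit distribution of the $L_\infty$-error of Grenander-type estimators". Ann. Statist., 40. arXiv:1111.5934.

Finkelstein, H. (1971). "The law of the iterated logarithm for empirical distributions". Ann. Math. Statist., 42.

Kiefer, J. (1972). "Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$". Proc. Sixth Berkeley Symp. Math. Statist. Probab., 1.

Kulikov, V.N. and H.P. Lopuhaä (2006). "The behavior of the NPMLE of a decreasing density near the boundaries of the support". Ann. Statist., 34.

Mösching, A. and L. Dümbgen (2020). "Monotone least squares and isotonic quantiles". Electron. J. Statist., 14.

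van der Vaart, A.W. and J.A. Wellner (1996). "Weak convergence and empirical processes". Springer.

Watelet, L. (1984). "Nonparametric estimation with application to renewal processes". M.Sc. thesis, University of Ottawa.

Watelet, L. and B.B. Winter (1991). "Nonparametric estimation of nonincreasing densities and use of data from renewal processes". Comm. Statist. Theory Methods, 20.

Wellner, J.A. (1978). "Limit theorems for the ratio of the empirical distribution function to the true distribution function". Z. Wahrsch. Verw. Gebiete, 45.

Woodroofe, M. and J. Sun (1993). "A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing". Statist. Sinica, 3.

Yang, F. and R.F. Barber (2019). "Contraction and uniform convergence of isotonic regression". Electron. J. Statist., 13. arXiv:1706.01852.
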